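\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mi}[1]{\mathbf{#1}}
\newcommand{\n}{{\mathbf{n}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}

\title{Preconditioned symmetrized multilevel block Toeplitz matrices:\\
an elementary proof of the weak cluster at $\pm1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reversing the block rows of a multilevel block Toeplitz matrix with Hermitian blocks gives a Hermitian matrix, to which the minimal residual method applies. A theorem of Hon, Li, Sormani, Krause and Serra-Capizzano describes its spectrum after preconditioning. Suppose that the generating function is integrable and invertible almost everywhere, that the preconditioners are positive definite and block centrosymmetric, and that the preconditioned Toeplitz sequence has a unitary symbol with Hermitian Fourier coefficients. Then asymptotically half of the eigenvalues lie near $1$ and half lie near $-1$. We prove this theorem, for any number of levels and any block size, from Parseval's identity, Fej\'er's theorem and the min-max principle. The proof needs no spectral distribution theorem and no calculus of products, inverses or square roots of symbols. With the standard product rule for symbols, it also shows that centrosymmetry can be dropped in the scalar case. Finally, we give a direct derivation of the same authors' bounds for a $\tau$ preconditioner of symmetric systems whose generating function is comparable to $\sum_i|\theta_i|^{\alpha_i}$, with $1<\alpha_i<2$.
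\end{abstract}

\section{Introduction}

Krylov methods for Toeplitz systems are best understood in the Hermitian case, where eigenvalues control convergence. A real Toeplitz matrix $T_n(f)$ is usually not symmetric, but it becomes so after multiplication by the anti-identity matrix $Y_n$. Pestana and Wathen \cite{PW} therefore proposed to apply the minimal residual (MINRES) method to $Y_nT_n(f)$. For absolute value circulant preconditioners and suitable $f$, they wrote the preconditioned matrix as a symmetric orthogonal matrix plus terms of small rank and small norm, and obtained a cluster at $\pm1$.

Subsequent work determined how the eigenvalues divide between the two points. Hon, Mursaleen and Serra-Capizzano \cite{HMS} found the asymptotic inertia of $Y_nT_n(f)$. The eigenvalues of this matrix were shown to be distributed as $\pm|f|$ in \cite{FFHMS,MP19}, and the multilevel case followed in \cite{FFS,MP21}. For preconditioned sequences, unilevel circulants are treated in \cite[Theorem 3.5]{FFHMS}. A wider class is treated in \cite[Theorem 3.3]{MP21}, for even sizes at every level, by a permutation that leads to a block generalized locally Toeplitz (GLT) sequence.

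Our subject is the general theorem of Hon, Li, Sormani, Krause and Serra-Capizzano \cite[Section 3]{HLSKS}, restated as Theorem~\ref{thm:main} below. It concerns centrosymmetric positive definite preconditioners $P_\n$ for which $\{P_\n^{-1}T_\n(f)\}_\n$ has a unimodular GLT symbol $u$, where $f$ and $u$ have real Fourier coefficients and $f\ne0$ almost everywhere (a.e.). It also has a block version. The proof in \cite{HLSKS} finds the moduli and the signs of the eigenvalues separately. The moduli come from the GLT calculus of products, inverses and square roots, followed by the GLT distribution theorem. This remains the usual route in GLT preconditioning; see \cite[Theorem 3.1]{GS26}. The signs come from Sylvester's law and the theorem of \cite{FFS}. The latter rests in turn on the generalized Szeg\H{o} theorem, a block splitting that depends on the parity of the size, and a limit along approximating classes of sequences.

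The purpose of this paper is to give a proof that needs none of these results. We look at the matrix $S=Y_\n T_\n(u)$. Its eigenvalues lie in $[-1,1]$, and Parseval's identity shows that their mean tends to $0$ and their mean square tends to $1$. Hence $S$ is close to an involution whose two eigenspaces have almost equal dimensions. Such an involution keeps these properties under any similarity. We therefore never need the symbol of $P_\n^{1/2}$, but only the fact that few of its eigenvalues are very large or very small. Moduli and signs are obtained together, and the argument is the same for all parities, numbers of levels and block sizes.

The idea of comparing with an involution is due to \cite{PW}, where the circulant algebra supplies one. Here it is supplied by the two moments of $S$. The computation of the second moment is classical, and the rules for counting singular values are standard in GLT theory \cite{GS17}. We prove what we use of them.

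Two complements are included. A remark in \cite[Section 3]{HLSKS} explains why the argument given there does not go through without centrosymmetry. We show that this assumption can be omitted whenever $f$ and $u$ commute, and so always in the scalar case. We also give a short derivation of the spectral bounds of \cite[Section 5]{HLSKS} for symmetric systems, based on the entrywise comparisons of Huang, Lin, Ng and Sun \cite{HLNS}.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the proof of the main theorem and the discussion of centrosymmetry. Section~\ref{sec:symmetric}, which is independent of Section~\ref{sec:main}, treats symmetric systems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on singular values and Toeplitz matrices}\label{sec:prelim}

\subsection{Notation}

The number of levels $k$ and the block size $m$ are fixed. For a multi-index $\n=(n_1,\dots,n_k)$ we put $N=n_1\cdots n_k$. All limits, and the words ``for large $\n$'', refer to $\min_t n_t\to\infty$. The $\n$-th term of a matrix sequence has order $mN$, and we often omit the subscript $\n$.

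We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm tr}$ for the sum of the singular values. The measure $\mu$ is Lebesgue measure on $[-\pi,\pi]^k$, normalized to have mass one. The space of integrable functions $g:[-\pi,\pi]^k\to\C^{m\times m}$ is denoted by $L^1$. We set $\|g\|_{L^1}=\int\|g\|_{\rm tr}\,d\mu$ and $\|g\|_\infty=\operatorname{ess\,sup}\|g\|$. The imaginary unit is $\iota$.

\subsection{Distribution, clustering and tightness}

Let $\phi_1$ be a function equal to $1$ on half of its domain and to $-1$ on the other half. The distribution relation $\{A_\n\}_\n\sim_\lambda\phi_1$ means that
\[
\frac1{mN}\sum_{j=1}^{mN}F(\lambda_j(A_\n))\longrightarrow\frac{F(1)+F(-1)}2
\]
for every continuous $F:\C\to\C$ with compact support. The block symbol $\phi_{I_m}=\phi_1I_m$ defines the same relation. By continuity and boundedness of $F$, it holds as soon as
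\begin{equation}\label{eq:goal}
\#\{j:|\lambda_j(A_\n)-s|\le\eps\}\ge \frac{mN}2-o(N)
\qquad\text{for $s=\pm1$ and all }\eps\in(0,1).
\end{equation}
Indeed, the two discs are disjoint, so each contains $mN/2+o(N)$ eigenvalues and only $o(N)$ lie outside both. The last property is called a \emph{weak cluster} at $\pm1$.

Let $\nu(A,t)$ be the number of singular values of $A$ greater than $t>0$. Clearly $\nu(A,t)\le\|A\|_{\rm tr}/t$. By the min-max principle, $\nu(A,t)$ is the least codimension of a subspace on which $\|Ax\|\le t\|x\|$. If $V_A$ and $V_B$ are such subspaces for $(A,s)$ and $(B,t)$, then $V_A\cap V_B$ and $\{x\in V_B:Bx\in V_A\}$ show that
\begin{equation}\label{eq:nu}
\nu(A+B,s+t)\le\nu(A,s)+\nu(B,t),\qquad
\nu(AB,st)\le\nu(A,s)+\nu(B,t).
\end{equation}

\begin{definition}
We write $A_\n\approx B_\n$ if $\nu(A_\n-B_\n,\eps)=o(N)$ for every $\eps>0$. We call $\{X_\n\}_\n$ \emph{tight} if for every $\delta>0$ there is $K\geq1$ such that, for large $\n$, at most $\delta N$ singular values of $X_\n$ lie outside $[1/K,K]$.
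\end{definition}

In the language of \cite{GS17}, the first condition says that $\{A_\n-B_\n\}_\n$ is zero-distributed, and the second that $\{X_\n\}_\n$ is sparsely unbounded and sparsely vanishing. By \eqref{eq:nu}, $\approx$ is an equivalence relation. It is preserved by taking adjoints, and
\begin{equation}\label{eq:mult}
A\approx B\ \text{ and }\ X\text{ tight}\quad\Longrightarrow\quad XA\approx XB\ \text{ and }\ AX\approx BX.
\end{equation}
To see this, note that both $\nu(XA-XB,\eps)$ and $\nu(AX-BX,\eps)$ are at most $\nu(X,K)+\nu(A-B,\eps/K)\le\delta N+o(N)$. Every sequence of unitary matrices is tight.

\subsection{Multilevel block Toeplitz matrices}

For $g\in L^1$ let $\widehat g_{\mi j}=\int g(\bt)e^{-\iota\langle\mi j,\bt\rangle}d\mu$ and
\[
T_\n(g)=\big[\widehat g_{\mi i-\mi j}\big]_{\mi i,\mi j=\mi 1}^{\n}
=\int (vv^*)\otimes g\,d\mu,
\qquad v(\bt)=\big(e^{-\iota\langle\mi j,\bt\rangle}\big)_{\mi j=\mi 1}^{\n}.
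\]
This is the matrix of multiplication by $g$, compressed to the $\C^m$-valued trigonometric polynomials with frequencies $\mi1\le\mi j\le\n$. In particular, $T_\n$ preserves inequalities between Hermitian functions. Since $\|vv^*\|_{\rm tr}=N$, the two descriptions give
\begin{equation}\label{eq:norms}
\|T_\n(g)\|_{\rm tr}\le N\|g\|_{L^1},\qquad \|T_\n(g)\|\le\|g\|_\infty .
\end{equation}

The next lemma is a weak consequence of the generalized Szeg\H{o} theorem \cite{Tilli}. We prove it directly, so that the main argument does not depend on that theorem.

\begin{lemma}\label{lem:tight}
If $f\in L^1$ is invertible a.e., then $\{T_\n(f)\}_\n$ is tight.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Let $g=f^{-1}$ where $\|f^{-1}\|\le L$, and $g=0$ elsewhere. For large $L$ we have $\|I_m-gf\|_{L^1}<\delta$. The Fej\'er means of $g$ are bounded by $L$, and a subsequence of them converges to $g$ a.e. By dominated convergence, one of them is a trigonometric polynomial $q$ with $\|I_m-qf\|_{L^1}<\delta$.

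The matrices $T_\n(q)T_\n(f)$ and $T_\n(qf)$ have the same block row $\mi i$ whenever $\mi1\le\mi i-\mi j\le\n$ for all frequencies $\mi j$ of $q$. This excludes only $o(N)$ rows, so their difference has rank $o(N)$. Moreover, $\nu(I-T_\n(qf),1/2)\le2\delta N$ by \eqref{eq:norms}. Hence, on a subspace of codimension at most $2\delta N+o(N)$,
\[
\tfrac12\|x\|\le\|T_\n(qf)x\|=\|T_\n(q)T_\n(f)x\|\le\|q\|_\infty\|T_\n(f)x\|.
\]
Take $K=\max\{1,2\|q\|_\infty,\|f\|_{L^1}/\delta\}$. Then at most $2\delta N+o(N)$ singular values of $T_\n(f)$ are below $1/K$, and by \eqref{eq:norms} at most $\delta N$ are above $K$.
\end{proof}

\subsection{The GLT hypothesis}

GLT sequences \cite{BGS,GS17} enter the main theorem only through the wording of one hypothesis. For $u\in L^1$,
\begin{equation}\label{eq:glt}
\{A_\n\}_\n\sim_{\rm GLT}u\quad\Longleftrightarrow\quad A_\n\approx T_\n(u).
\end{equation}
This holds because symbols are linear, $\{T_\n(u)\}_\n$ has symbol $u$, and the sequences with symbol zero are exactly the zero-distributed ones. The reader may take \eqref{eq:glt} as the definition of its left-hand side.

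\section{Spectral properties of preconditioned symmetrized Toeplitz matrices}\label{sec:main}

Let $Y_\n$ be the Kronecker product of the anti-identity matrix of order $N$ with $I_m$. It is Hermitian and unitary, and it sends the block index $\mi i$ to $\n+\mi1-\mi i$. A matrix is \emph{block centrosymmetric} if it commutes with $Y_\n$; for $m=1$ this is ordinary centrosymmetry. We have
\begin{equation}\label{eq:hankel}
Y_\n T_\n(g)=\big[\widehat g_{\n+\mi1-\mi i-\mi j}\big]_{\mi i,\mi j=\mi1}^{\n},
\end{equation}
which is Hermitian when all Fourier coefficients of $g$ are Hermitian.

The key step is the following two-moment computation.

\begin{lemma}\label{lem:parseval}
Let $u\in L^1$ be unitary a.e., with Hermitian Fourier coefficients. Then there are Hermitian matrices $J_\n$ with
\[
J_\n^2=I,\qquad \tr J_\n=o(N),\qquad Y_\n T_\n(u)\approx J_\n .
\]
\end{lemma}

\begin{proof}
The matrix $S=Y_\n T_\n(u)$ is Hermitian, and its eigenvalues $\lambda_j$ lie in $[-1,1]$ by \eqref{eq:norms}. Parseval's identity gives $\sum_{\mi j}\|\widehat u_{\mi j}\|_F^2=m$. By \eqref{eq:hankel}, the diagonal blocks of $S$ are the coefficients $\widehat u_{\n+\mi1-2\mi i}$, whose indices are distinct. The Cauchy--Schwarz inequality, applied to the $mN$ diagonal entries, therefore yields
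\[
|\tr S|\le\sqrt{mN}\,\sqrt m=o(N).
\]
Counting how often each coefficient occurs in $T_\n(u)$, we get by dominated convergence
\[
\frac{\tr S^2}{N}=\frac{\|T_\n(u)\|_F^2}{N}
=\sum_{\mi j\in\mathbb Z^k}\|\widehat u_{\mi j}\|_F^2\prod_{t=1}^k\max\Big\{0,1-\frac{|j_t|}{n_t}\Big\}\longrightarrow m .
\]
Form $J$ from the spectral decomposition of $S$ by replacing each nonnegative eigenvalue with $1$ and each negative one with $-1$. Then
\[
\|S-J\|_{\rm tr}=\sum_j(1-|\lambda_j|)\le\sum_j(1-\lambda_j^2)=mN-\tr S^2=o(N).
\]
This gives both $S\approx J$ and $\tr J=\tr S+o(N)=o(N)$.
\end{proof}

We can now prove the theorem of \cite[Section 3]{HLSKS} together with its block version \cite[Section 3.1]{HLSKS}. For $m=1$, the assumptions on $f$ and $u$ say that both have real Fourier coefficients, that $f\ne0$ a.e.\ and that $|u|=1$ a.e.

\begin{theorem}\label{thm:main}
Let $f,u\in L^1$ have Hermitian Fourier coefficients, with $f$ invertible a.e.\ and $u$ unitary a.e. Let $P_\n$ be Hermitian positive definite, block centrosymmetric matrices such that
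\[
\{P_\n^{-1}T_\n(f)\}_\n\sim_{\rm GLT}u .
\]
Then the eigenvalues of $\{P_\n^{-1}Y_\n T_\n(f)\}_\n$ are weakly clustered at $\pm1$, and
\[
\{P_\n^{-1}Y_\n T_\n(f)\}_\n\sim_\lambda\phi_1 .
\]
\end{theorem}

\begin{proof}
Write $T=T_\n(f)$ and take $J$ from Lemma~\ref{lem:parseval}. By \eqref{eq:glt},
\begin{equation}\label{eq:unitary}
P^{-1}T\approx T_\n(u)\approx YJ .
\end{equation}
Multiplying by $Y$, which commutes with $P$, gives
\begin{equation}\label{eq:invol}
P^{-1}YT\approx J .
\end{equation}

\emph{Step 1: $P$ is tight.} Fix $\delta>0$. The matrix $YJ$ is unitary, and $T$ is tight by Lemma~\ref{lem:tight}. So by \eqref{eq:unitary} there are a constant $K$ and a subspace of codimension at most $\delta N+o(N)$ on which
\[
\tfrac12\|x\|\le\|P^{-1}Tx\|\le2\|x\|,\qquad K^{-1}\|x\|\le\|Tx\|\le K\|x\| .
\]
The vectors $y=P^{-1}Tx$ form a subspace of the same dimension. Since $Py=Tx$, they satisfy $(2K)^{-1}\|y\|\le\|Py\|\le2K\|y\|$. By the min-max principle, at most $2\delta N+o(N)$ eigenvalues of $P$ lie outside $[(2K)^{-1},2K]$. Thus $P$ is tight, and so is every fixed real power of $P$.

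\emph{Step 2: counting the eigenvalues.} By \eqref{eq:mult} we may conjugate \eqref{eq:invol} by $P^{1/2}$:
\[
A:=P^{-1/2}\,YT\,P^{-1/2}\approx P^{1/2}JP^{-1/2}=:G .
\]
Let $s=\pm1$ and $\eps>0$. Since $G$ is similar to $J$, the space $\ker(G-sI)$ has dimension $(mN+s\tr J)/2=mN/2+o(N)$. On this space $A-sI$ agrees with $A-G$. Hence $\|(A-sI)x\|\le\eps\|x\|$ on a subspace of dimension at least $mN/2-o(N)$, and at least that many singular values of $A-sI$ are at most $\eps$. Since $A$ is Hermitian, the singular values of $A-sI$ are the numbers $|\lambda_j(A)-s|$. This proves \eqref{eq:goal} for $A$, and therefore for the similar matrix $P^{-1}YT$.
\end{proof}

\subsection{The role of centrosymmetry}

Centrosymmetry was used only to pass from \eqref{eq:unitary} to \eqref{eq:invol}. There is another way to make this step. It uses the standard product rule: for $g,h\in L^1$, the sequence $\{T_\n(g)T_\n(h)\}_\n$ has GLT symbol $gh$ \cite{BGS}. This rule is needed nowhere else in the paper.

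\begin{theorem}\label{thm:nocentro}
Theorem~\ref{thm:main} remains true if block centrosymmetry is replaced by the assumption $fu=uf$ a.e. In particular, for $m=1$ centrosymmetry can be omitted.
\end{theorem}

\begin{proof}
Relation \eqref{eq:unitary} and Step 1 are unaffected. Put $W=YJ$. The sequences $T$, $P^{\pm1}$ and $W^{\pm1}$ are tight, so we may multiply by them, and \eqref{eq:unitary} gives $T\approx PW$. The product rule gives $T_\n(u)T\approx T\,T_\n(u)$, and hence $WT\approx TW$. Therefore $WPW\approx TW$, that is, $W\approx TP^{-1}$. Multiplying by $Y$ we find $J\approx(YT)P^{-1}$. Taking adjoints gives \eqref{eq:invol}, and Step 2 applies.
\end{proof}

For $m=1$ and even $n_1,\dots,n_k$, a closely related result is \cite[Theorem 3.3]{MP21}. In place of centrosymmetry, it assumes a GLT relation for a permuted copy of $P_\n$.

\begin{remark}
For $m>1$ some extra assumption is necessary, and centrosymmetry must be understood blockwise, as above. Take $k=1$, $m=2$ and
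\[
p(\theta)=\begin{bmatrix}2&\iota\sin\theta\\-\iota\sin\theta&2\end{bmatrix},\qquad
u=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad f=pu,\qquad P=T_n(p).
\]
The function $f$ is invertible and has real symmetric Fourier coefficients. The matrix $P$ is real symmetric with eigenvalues $2\pm\cos\frac{j\pi}{n+1}$, $1\le j\le n$, and $P^{-1}T_n(f)$ equals $U:=T_n(u)$. Moreover $YPY=UPU=4I-P$, so $P$ commutes with $YU$, which is the anti-identity matrix of order $2n$. Nevertheless,
\[
P^{-1}YT_n(f)=(4P^{-1}-I)\,YU
\]
has square $(4P^{-1}-I)^2$, so its eigenvalues are not weakly clustered at $\pm1$.
\end{remark}

\section{Spectral bounds for ill-conditioned symmetric multilevel Toeplitz systems}\label{sec:symmetric}

We turn to the symmetric problem of \cite[Section 5]{HLSKS}. Here $m=1$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For a real symmetric Toeplitz matrix $R=[\rho_{|i-j|}]_{i,j=1}^n$, the $\tau$ preconditioner is $\tau(R)=R+H$, where
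\[
H_{ij}=\begin{cases}-\rho_{i+j},& i+j\le n-1,\\ -\rho_{2n+2-i-j},& i+j\ge n+3,\\ 0,&\text{otherwise.}\end{cases}
\]
Put $r_\alpha(\theta)=|2\sin(\theta/2)|^\alpha$. The constants and the entrywise comparisons in the next lemma are those of \cite[Section 4.1]{HLNS}. We insert them into a quadratic form instead of estimating an eigenvector. The properties of the Fourier coefficients of $r_\alpha$ are also known; see \cite{CD}.

\begin{lemma}\label{lem:tau}
If $1<\alpha<2$ and $R=T_n(r_\alpha)$, then $\frac12\tau(R)\preceq R\preceq\frac32\tau(R)$.
\end{lemma}

\begin{proof}
Integrating the derivative of $\sin^{\alpha+1}(\theta/2)\cos((j+\frac12)\theta)$ over $[0,2\pi]$ gives
\[
(2j+2+\alpha)\rho_{j+1}=(2j-\alpha)\rho_j,\qquad j\ge0 .
\]
Since $\rho_0>0$, the numbers $a_j=-\rho_j$, $j\ge1$, are positive and decreasing. The periodic function $r_\alpha$ is $C^1$ and vanishes at $0$, so $\rho_0=2\sum_{j\ge1}a_j$. It follows that $H_{ij}\ge0$, that $H_{ij}\le a_{|i-j|}$ for $i\ne j$, and that the $i$-th row sum of $R$ satisfies
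\[
s_i=\sum_{j\ge i}a_j+\sum_{j\ge n+1-i}a_j\ \ge\ \sum_{j=1}^nH_{ij}.
\]
For real $x$ we deduce
\[
x^\top Rx=\frac12\sum_{i\ne j}a_{|i-j|}(x_i-x_j)^2+\sum_is_ix_i^2
\ \ge\ \sum_{i,j}H_{ij}\,(x_i^2-x_ix_j+x_j^2).
\]
The last bracket is at least $x_ix_j$ and also at least $-3x_ix_j$. Thus $-\frac13R\preceq H\preceq R$, that is, $\frac23R\preceq\tau(R)\preceq2R$.
\end{proof}

\begin{theorem}[{\cite[Section 5]{HLSKS}}]\label{thm:pcg}
Let $\alpha_i\in(1,2)$ and $l_i>0$ for $i=1,\dots,k$. Let $p$ be an even measurable function on $[-\pi,\pi]^k$ such that
\[
c_0\sum_{i=1}^kl_i|\theta_i|^{\alpha_i}\le p(\bt)\le c_1\sum_{i=1}^kl_i|\theta_i|^{\alpha_i}\quad\text{a.e.}
\]
with constants $c_0,c_1>0$, and set
\[
P_\n=\sum_{i=1}^kl_i\,I_{n_1\cdots n_{i-1}}\otimes\tau\big(T_{n_i}(r_{\alpha_i})\big)\otimes I_{n_{i+1}\cdots n_k}.
\]
Then, for every $\n$, the matrix $P_\n$ is positive definite and all eigenvalues of $P_\n^{-1}T_\n(p)$ lie in $[c_0/2,\,3\pi^2c_1/8]$.
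\end{theorem}

\begin{proof}
Let $r(\bt)=\sum_il_ir_{\alpha_i}(\theta_i)$. Tensoring the inequalities of Lemma~\ref{lem:tau} with identity matrices and summing gives $\frac12P_\n\preceq T_\n(r)\preceq\frac32P_\n$. Since $r>0$ a.e., $T_\n(r)$ is positive definite, and hence so is $P_\n$. On $[-\pi,\pi]$ we have $|2\sin(\theta/2)|\le|\theta|\le\frac\pi2|2\sin(\theta/2)|$, so $c_0r\le p\le\frac{\pi^2}4c_1r$. Therefore
\[
\frac{c_0}2P_\n\preceq c_0T_\n(r)\preceq T_\n(p)\preceq\frac{\pi^2c_1}4T_\n(r)\preceq\frac{3\pi^2c_1}8P_\n .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of Theorem~\ref{thm:main}, both the weak cluster at $\pm1$ and its division into equal halves follow from the first two moments of $Y_\n T_\n(u)$. Tightness of the preconditioners carries this information to the preconditioned matrices, so neither the spectrum of $Y_\n T_\n(f)$ nor the symbol of $P_\n^{1/2}$ has to be computed. Centrosymmetry is used in a single line, and it is unnecessary when $f$ and $u$ commute. As in \cite{HLSKS}, the theorem allows $o(N)$ outliers and does not by itself bound the number of MINRES iterations. In the symmetric setting of Theorem~\ref{thm:pcg}, one quadratic-form inequality gives bounds for all eigenvalues, uniformly in the matrix size.

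\end{document}
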